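# A Short Proof of the Offline-to-Online Theorem for Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niazadeh, Golrezaei, Wang, Susan and Badanidiyuru showed that a robust greedy approximation algorithm yields an online algorithm with approximate regret $O(\sqrt T)$ under full information and $O(T^{2/3})$ under bandit feedback. We prove both statements by one short argument. Each greedy step keeps one weight per payoff coordinate and acts so that the expected total weight cannot grow. The update is linear, so the same calculation handles exact and sampled payoffs. When exploration interrupts a round, the analysis lets the offline algorithm finish it. The argument needs only the minimax theorem, Jensen's inequality and an elementary bound on the logarithm, and it gives explicit constants.

*Key words:* Blackwell approachability, greedy algorithms, approximate regret, bandit feedback, multiplicative weights.

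## 1. Introduction

A platform that ranks products or sets reserve prices must commit to a combinatorial decision before it knows the reward function. Even for a known reward, the best efficient method is often a greedy $\gamma$-approximation. Niazadeh et al. (2021), henceforth NGWSB, showed how to keep the factor $\gamma$ online. They assign a learner to each of the $N$ greedy steps and have it play a game with $d$-dimensional payoffs.

Their main result, Theorems 2 and 4 of that paper, bounds the $\gamma$-regret over $T$ rounds by

$$
O\big(\delta N D\sqrt{T\ln d}\big)
\qquad\text{and}\qquad
O\big(\delta N D^{1/3}\hat D^{2/3}(\ln d)^{1/3}T^{2/3}\big)
\tag{1}
$$

under full information and bandit feedback, respectively. Here $\delta$ measures sensitivity to local errors, $D$ bounds the payoffs, and $\hat D$ bounds their estimates. The proof passes through conic duality and online linear optimization, and the bandit case needs two further layers of analysis. This suggests a question:

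> *Is there one elementary argument that gives both bounds?*

We give such an argument. It has two parts.

**One inequality for both kinds of feedback.** A learner multiplies its $j$th weight by $1-\eta g_j$, where $g$ is the payoff vector it observes, or zero if it observes nothing. The change in total weight is linear in $g$, so only the mean of $g$ matters. The minimax theorem supplies an action that makes the expected change nonpositive. Taking logarithms then bounds every payoff coordinate.

**Finishing interrupted rounds offline.** When one learner explores, the later learners are not called. NGWSB discard such rounds and track a random set of rounds for each learner. We let the offline algorithm, which knows the reward function, perform the missing steps in the analysis. Its payoffs are nonnegative, so every learner's guarantee survives and robustness applies to the whole horizon.

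**The resulting bounds.** Theorem 1 gives regret at most

$$
2\delta ND\sqrt{T\ln d}
\qquad\text{and}\qquad
3N(\delta\hat D)^{2/3}(\ln d)^{1/3}T^{2/3}.
$$

It also covers arbitrary black-box learners, as the original statements do. The bandit expression in (1) is of the order of ours times $(\delta D)^{1/3}$, so we recover it under the normalization $\delta D=\Omega(1)$. NGWSB use this normalization tacitly when they absorb the cost of exploration into (1). It cannot be dropped: without it, no algorithm satisfies (1) with an absolute constant (Appendix C).

### 1.1 Further Related Work

*Approachability.* Choosing an action to satisfy a halfspace is due to Blackwell (1956), and potential-based versions appear in Hart and Mas-Colell (2001). NGWSB follow the reduction of Abernethy et al. (2011). The shortest earlier route we know to the full-information bound uses exponential weights, as in Perchet (2015) and Lee et al. (2022). That argument is the closest to ours. For full information alone we shorten it only slightly. The main saving is that the bandit theorem, for which we know no proof shorter than the original, needs no separate analysis.

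| Step | NGWSB | Lee et al. | This paper |
|---|---|---|---|
| Exact payoffs | Polar cones, online linear optimization, a strongly convex regularizer | Growth recursion for an exponential potential | Total weight does not grow |
| Sampled payoffs | Second analysis, conditioned on the number of explorations | Not treated | Same calculation |
| Interrupted rounds | Random sets of rounds for each learner | Not treated | Finished offline |

*Sources of the technique.* The linear update and the logarithmic inequality are those of the Prod algorithm (Cesa-Bianchi et al. 2007). Acting so that a sum of weights cannot grow is the principle of defensive forecasting (Vovk et al. 2005, Chernov and Vovk 2009). Buying feedback at random times is the method of label-efficient prediction (Cesa-Bianchi et al. 2005). Kwon and Perchet (2017) use unbiased estimates for approachability under partial monitoring, and Zhao (2026) combines betting with approachability for sequential testing. Our contribution is the combination of these known tools with the offline completion step.

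*Offline-to-online reductions.* Streeter and Golovin (2008) already ran one learner per greedy step and paid for occasional exploration. Nie et al. (2023) give a reduction for stochastic rewards. Quinn and Aggarwal (2026) use mirror descent to obtain adversarial $T^{2/3}$ bounds under a different hypothesis, and they improve the rates for several applications.

**Organization.** Sections 2 and 3 recall the model. Section 4 contains the algorithm, the theorem and its proof. Section 5 makes the learners explicit in applications. The appendices compare two readings of robustness, treat general convex targets, and justify the normalization.

## 2. Preliminaries and Notation

### 2.1 Online Learning and Approximate Regret

Let $\mathcal F$ be a family of $[0,1]$-valued functions on a domain containing a feasible set $\mathcal C$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$. In round $t$ the algorithm plays $z_t\in\mathcal C$. It then sees $f_t$ (*full information*) or only $f_t(z_t)$ (*bandit feedback*). Its $\gamma$-regret is

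$$
\gamma\,\mathrm{OPT}-\mathbb E\sum_{t=1}^T f_t(z_t),
\qquad\text{where}\quad
\mathrm{OPT}=\sup_{z\in\mathcal C}\sum_{t=1}^T f_t(z).
$$

We write $\mathbf 1$ for the all-ones vector, $e_j$ for a unit vector, and $\Delta_d$ for the probability simplex on $[d]=\{1,\dots,d\}$. Vector inequalities are coordinatewise.

### 2.2 Blackwell Games

A Blackwell game consists of a compact convex set $\mathcal X$ in Euclidean space, a convex set $\mathcal Y$, and a payoff $p:\mathcal X\times\mathcal Y\to\mathbb R^d$ that is affine in each argument and satisfies $\|p\|_\infty\le D$. A set $S$ is *response-satisfiable* if every $y\in\mathcal Y$ admits an $x\in\mathcal X$ with $p(x,y)\in S$.

The minimax theorem (Kneser 1952) states that $\max_x\inf_y\varphi=\inf_y\max_x\varphi$ for every real function $\varphi$ on $\mathcal X\times\mathcal Y$ that is affine in each argument. Suppose the orthant $\mathbb R^d_{\ge0}$ is response-satisfiable, and take $\varphi=\langle w,p\rangle$ with $w\ge0$. The right side is then nonnegative, so some action $x(w)$ satisfies

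$$
\langle w,\,p(x(w),y)\rangle\ge0\qquad\text{for all }y\in\mathcal Y.
\tag{2}
$$

The map $w\mapsto x(w)$ is the *halfspace oracle*. The learners constructed by NGWSB call the same oracle.

A *learner* returns an action $x$ each time it is called, without seeing the opponent's move $y$. Under full information it then observes $p(x,y)$ for free and never explores. Under bandit feedback it observes nothing unless it *explores*. In that case it receives a fresh random vector $\hat p$ with conditional mean $p(x,y)$ and $\|\hat p\|_\infty\le\hat D$. We regard the law of this estimate as part of the opponent's move, and we may take $D\le\hat D$.

**Definition 1.** An *$(h,m)$-learner*, with $h,m\ge0$, has the following guarantee against every fixed sequence $y_1,\dots,y_L$ with $L\le T$. It explores at most $m$ times in expectation, and

$$
\mathbb E\sum_{s=1}^L p(x_s,y_s)\ge-h\mathbf 1 .
$$

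We assume $d\ge2$. For $d=1$, always playing $x(1)$ gives a $(0,0)$-learner.

## 3. The Offline Problem: Iterative Greedy Algorithms

An iterative greedy algorithm for $f$ starts from a fixed $z^{(0)}\in\mathcal C$ and solves $N$ subproblems. Subproblem $i$ selects a parameter $\theta^{(i)}\in\Theta$ with

$$
\mathrm{Payoff}(\theta^{(i)},z^{(i-1)},f)\ge0\quad\text{in }\mathbb R^d,
$$

and draws a feasible point $z^{(i)}\sim\mathrm{Update}(\theta^{(i)},z^{(i-1)})$. The output is $z^{(N)}$. These objects may depend on $i$, which we suppress.

A *run* on $f_1,\dots,f_T$ performs this procedure for each $f_t$ in turn, but may select its parameters by any rule. The rule may use the functions, earlier draws and private randomness. Each Update uses fresh randomness. The cumulative payoffs and the value of a run are

$$
P^{(i)}=\sum_{t=1}^T\mathrm{Payoff}(\theta_t^{(i)},z_t^{(i-1)},f_t),
\qquad
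V=\sum_{t=1}^T f_t(z_t^{(N)}).
$$

**Definition 2 (NGWSB).** The algorithm is an *extended $(\gamma,\delta)$-robust approximation* if, for every sequence of functions, every run and every $h\ge0$,

$$
\mathbb E P^{(i)}\ge-h\mathbf 1\ \text{ for all } i
\quad\Longrightarrow\quad
\mathbb EV\ge\gamma\,\mathrm{OPT}-\delta Nh .
$$

NGWSB write the premise without an expectation and apply it with one in their bandit proof. Appendix A shows that the two readings are equivalent, so nothing extra is assumed here.

**Example 1.** For monotone submodular maximization over subsets of $[n]$ of size at most $k$, take $N=k$ and $\Theta=\Delta_n$. Update adds an element drawn from $\theta$. The payoff is $\langle\theta,y\rangle\mathbf 1-y$, where $y_j=f(z\cup\{j\})-f(z)$. NGWSB verify Definition 2 with $\gamma=1-1/e$ and $\delta=1$.

## 4. Online Algorithm under Full Information and Bandit Feedback

### 4.1 Blackwell Reducibility

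**Definition 3 (NGWSB).** The offline algorithm is *Blackwell reducible* if there are a Blackwell game with $\mathcal X=\Theta$ and a map $(z,f)\mapsto y(z,f)\in\mathcal Y$ such that the orthant is response-satisfiable and

$$
\mathrm{Payoff}(\theta,z,f)=p(\theta,y(z,f)).
$$

It is *bandit Blackwell reducible* if it also has a polynomial-time sampler that, given only $(\theta,z)$, draws $(u,z')\in\mathbb R^d\times\mathcal C$ with the following property. For every $f\in\mathcal F$, the vector $\hat p=f(z')u$ has mean $\mathrm{Payoff}(\theta,z,f)$ and satisfies $\|\hat p\|_\infty\le\hat D$.

**Example 1 (continued).** The response to $y$ is a point mass on its largest coordinate. The sampler picks $j\in[n]$ uniformly and returns $z'=z\cup\{j\}$ and $u=n(\theta_j\mathbf 1-e_j)$. Thus $d=n$, $D=1$ and $\hat D=n$.

### 4.2 Overview of the Algorithm

Our learner has an observation probability $q\in(0,1]$ and a bound $B$ on its observations. Under full information, $q=1$, $\hat p=p$ and $B=D$. Under bandit feedback, $B=\hat D$ and each observation is an exploration.

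> **Algorithm 1 (one learner).** Set $w=\mathbf 1$ and $\eta=B^{-1}\min\{1/2,\sqrt{\ln d/(qT)}\}$. On each call:
>
> 1. Return the action $x(w)$ from (2).
> 2. With probability $q$, observe $\hat p$ and replace each $w_j$ by $w_j(1-\eta\hat p_j)$.

The learners are connected exactly as in the algorithms Online-IG and Bandit-IG of NGWSB.

> **Algorithm 2 (the transformation).** Keep one learner per subproblem. In round $t$, for $i=1,\dots,N$:
>
> 1. Call learner $i$ to get $\theta_t^{(i)}$.
> 2. If it explores, draw $(u,z')$ from the sampler at $(\theta_t^{(i)},z_t^{(i-1)})$. Play $z'$, give $f_t(z')u$ to learner $i$, and end the round.
> 3. Otherwise draw $z_t^{(i)}\sim\mathrm{Update}(\theta_t^{(i)},z_t^{(i-1)})$.
>
> If nobody explored, play $z_t^{(N)}$. Under full information, give each learner its payoff vector.

A round makes $O(N)$ calls to the learners and the offline routines, so it takes polynomial time whenever they do. A call to Algorithm 1 costs one use of the halfspace oracle and $O(d)$ arithmetic operations.

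### 4.3 Regret Analysis

**Theorem 1 (Offline-to-online transformation).** *Let the offline algorithm be an extended $(\gamma,\delta)$-robust approximation. Assume it is Blackwell reducible under full information, or bandit Blackwell reducible under bandit feedback. Then the $\gamma$-regret of Algorithm 2 is at most:*

*(a) $N(\delta h+m)$, with any $(h,m)$-learners;*

*(b) $2\delta ND\sqrt{T\ln d}$, with Algorithm 1 under full information;*

*(c) $3N(\delta\hat D)^{2/3}(\ln d)^{1/3}T^{2/3}$, with Algorithm 1 under bandit feedback, taking $q=\min\{1,q_0\}$ and $q_0=(\delta\hat D)^{2/3}(\ln d/T)^{1/3}$.*

We first bound the weights and then analyze a single learner.

**Lemma 1.** *Let $\eta>0$, and let $g_1,\dots,g_L$ be random vectors in $\mathbb R^d$ with $\eta\|g_s\|_\infty\le1/2$. Put $w_{s,j}=\prod_{r<s}(1-\eta g_{r,j})$. If $\mathbb E\langle w_s,g_s\rangle\ge0$ for all $s$, then*

$$
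\mathbb E\max_j\Big(-\sum_s g_{s,j}\Big)\le\frac{\ln d}{\eta}+\eta\sum_s\mathbb E\|g_s\|_\infty^2 .
$$

*Proof.* The total weight starts at $d$, and step $s$ changes it by $-\eta\langle w_s,g_s\rangle$. So the final total $W$ has $\mathbb EW\le d$, and Jensen's inequality gives $\mathbb E\ln W\le\ln d$. All weights are positive, and $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$. Hence, for every $j$,

$$
\ln W\ge\ln w_{L+1,j}\ge-\eta\sum_s g_{s,j}-\eta^2\sum_s\|g_s\|_\infty^2 .
$$

Maximize over $j$ and take expectations. ∎

**Lemma 2.** *Algorithm 1 is an $(h,m)$-learner with $h=2B\sqrt{T\ln d/q}$. Here $m=0$ under full information and $m=qT$ under bandit feedback.*

*Proof.* The value of $m$ is clear. If $qT<4\ln d$, then $h>BT\ge DT$ and the payoff bound is trivial. Otherwise, let $g_s$ be the vector observed on call $s$, or $0$ if there is none. Given the past, $g_s$ has mean $q\,p(x_s,y_s)$, so (2) gives $\mathbb E\langle w_s,g_s\rangle\ge0$. Also $\mathbb E\|g_s\|_\infty^2\le qB^2$. By Lemma 1, for every $j$,

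$$
-q\,\mathbb E\sum_s p_j(x_s,y_s)\le\frac{\ln d}{\eta}+\eta qB^2T=2B\sqrt{qT\ln d}=qh. \qquad∎
$$

*Proof of Theorem 1.* (a) Extend the execution of Algorithm 2 to a run, for the analysis only. Whenever learner $i$ explores in round $t$, apply Update to its parameter anyway. Then let the offline algorithm, knowing $f_t$, solve subproblems $i+1,\dots,N$. No learner sees these added steps.

Fix $i$. In Algorithm 2, no information passes from a subproblem to an earlier one. So once we condition on the randomness of subproblems $1,\dots,i-1$, the rounds in which learner $i$ is called are fixed, as are the moves $y(z_t^{(i-1)},f_t)$ it faces. By Definition 1, these rounds contribute at least $-h\mathbf 1$ to $\mathbb EP^{(i)}$. In every other round the offline algorithm chose the parameter, and the payoff is nonnegative.

Thus $\mathbb EP^{(i)}\ge-h\mathbf 1$ for all $i$, and robustness gives $\mathbb EV\ge\gamma\,\mathrm{OPT}-\delta Nh$. Algorithm 2 plays the output of this run except in exploration rounds. There are at most $Nm$ of these in expectation, and each costs at most $1$.

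(b) Apply (a) and Lemma 2 with $q=1$ and $B=D$.

(c) The claimed bound equals $3Nq_0T$, which is trivial if $q_0>1$. Otherwise $q^{3/2}=\delta\hat D\sqrt{\ln d/T}$, so Lemma 2 gives $\delta h=2qT$ and $m=qT$. Apply (a). ∎

**Remark 1 (Black-box learners).** NGWSB state their theorems for any polynomial-time learners with given approachability rates, and part (a) covers this form. Their full-information rate gives $h=O(D\sqrt{T\ln d})$ and $m=0$. Their bandit rate, which they apply at every length up to $T$, gives $h=G$ and $m=G/D$ with $G=O(D^{1/3}\hat D^{2/3}(\ln d)^{1/3}T^{2/3})$. The bandit regret is then at most $N(\delta+1/D)G$, which is (1) when $\delta D=\Omega(1)$.

**Example 1 (finished).** The $(1-1/e)$-regret is at most $2k\sqrt{T\ln n}$ under full information and $3kn^{2/3}(\ln n)^{1/3}T^{2/3}$ under bandit feedback.

## 5. Applications to Revenue Management and Submodular Maximization

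In each problem to which NGWSB apply their Theorems 2 and 4, the oracle (2) has a closed form. The minimax theorem is then unnecessary, and Algorithm 1 takes $O(d)$ operations per call. Write $\bar w=w/\|w\|_1$.

### 5.1 Product Ranking and Reserve Prices

As in Example 1, both problems have $p(\theta,y)=\langle\theta,y\rangle\mathbf 1-y$. Since $\langle\bar w,p(\bar w,y)\rangle=0$, we can take $x(w)=\bar w$.

### 5.2 Non-monotone Submodular Maximization

The bi-greedy algorithm maintains a lower and an upper point on a grid. Each subproblem sets one coordinate of both points to one of $d$ levels. For $1\le k<d$, let $a_k$ be the gain from raising that coordinate from level $k$ to $k+1$ in the lower point. Let $b_k$ be the gain from the reverse move in the upper point. Submodularity gives $a_k+b_k\ge0$, and this is preserved under mixtures. The payoff of NGWSB is

$$
p_j=\mathbb E_{\ell\sim\theta}\Big[\tfrac12\sum_{k<\ell}a_k+\tfrac12\sum_{k\ge\ell}b_k-\sum_{\ell\le k<j}a_k-\sum_{j\le k<\ell}b_k\Big].
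$$

Take $\theta=\tfrac12\bar w+\tfrac14(e_1+e_d)$. Put $\omega_k=\sum_{j>k}\bar w_j$ and $\tau_k=\sum_{\ell>k}\theta_\ell=\omega_k/2+1/4$. The coefficients of $a_k$ and $b_k$ in $\langle\bar w,p\rangle$ are

$$
\tfrac12\tau_k-\omega_k(1-\tau_k)
\qquad\text{and}\qquad
\tfrac12(1-\tau_k)-(1-\omega_k)\tau_k .
$$

Both equal $\tfrac12(\omega_k-\tfrac12)^2$, so

$$
\langle\bar w,p\rangle=\tfrac12\sum_k(\omega_k-\tfrac12)^2(a_k+b_k)\ge0,
$$

which is (2). The online problem with two levels was solved by Roughgarden and Wang (2018) and treated through a halfspace oracle by Harvey et al. (2020). The calculation above applies the two-level inequality at each threshold $k$.

## Appendix A. Proofs and Remarks of Section 3

**Proposition 1.** *Suppose payoffs are bounded by $D$. If the conclusion of Definition 2 holds whenever $P^{(i)}\ge-h\mathbf 1$ almost surely for all $i$, then it holds whenever $\mathbb EP^{(i)}\ge-h\mathbf 1$ for all $i$.*

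The converse is immediate.

*Proof.* Take a run of value $V$ with $\mathbb EP^{(i)}\ge-h\mathbf 1$ for all $i$. Repeat $f_1,\dots,f_T$ in $K$ blocks, using an independent copy of the run in each. If some cumulative payoff coordinate is below $-Kh-K^{2/3}$ at the end of a block, switch permanently to the offline algorithm.

A block lowers a coordinate by at most $DT$, and the offline algorithm never lowers one. So every final coordinate is at least $-(Kh+K^{2/3}+DT)$.

A switch requires one of $Nd$ sequences of partial sums to fall $K^{2/3}$ below its mean. The increments are independent, with variance at most $(DT)^2$. By Kolmogorov's maximal inequality, a switch has probability at most $\varepsilon_K=Nd(DT)^2K^{-1/3}$. The new run therefore has expected value at most $K\,\mathbb EV+\varepsilon_KKT$, and the hypothesis gives

$$
K\,\mathbb EV+\varepsilon_KKT\ge\gamma K\,\mathrm{OPT}-\delta N(Kh+K^{2/3}+DT).
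$$

Divide by $K$ and let $K\to\infty$. ∎

## Appendix B. Approachability of General Convex Sets

Theorem 1 needs only the orthant. Lemma 1 also gives the rates that NGWSB state for general targets in their Theorems 1 and 3.

**Proposition 2.** *Let $S$ be closed, convex and response-satisfiable. A learner that observes with probability $q$ can guarantee, against any opponent,*

$$
\mathbb E\,\mathrm{dist}_\infty\Big(\frac1T\sum_t p(x_t,y_t),\,S\Big)\le12\hat D\sqrt{\frac{\ln(2d)}{qT}} .
$$

*Proof.* The distance is at most $2D$, so assume $qT\ge4\ln(2d)$. Let the learner also choose a point $v\in S\cap[-D,D]^d$, and give it the payoff $p'=(p-v,\,v-p)\in\mathbb R^{2d}$. In this game the orthant is response-satisfiable, and the estimate $(\hat p-v,\,v-\hat p)$ is bounded by $B=2\hat D$. Run Algorithm 1. The average of the $v_t$ lies in $S$, so $T$ times the distance is at most $\max_j(-\sum_t p'_{t,j})$.

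Define $g_t$ as in Lemma 2 and write $qp'_t=g_t+2r_t$. Then $r_t$ has conditional mean zero, $\|r_t\|_\infty\le B$, and $\mathbb E\|r_t\|_\infty^2\le qB^2$. Lemma 1 applies to each of $(g_t)$ and $(r_t)$, with right side at most $2B\sqrt{qT\ln(2d)}$. Hence

$$
q\,\mathbb E\max_j\Big(-\sum_t p'_{t,j}\Big)\le6B\sqrt{qT\ln(2d)} . \qquad∎
$$

Taking $q=1$ and $\hat p=p$ gives the full-information rate. For bandit feedback, take $q=\min\{1,(\hat D/D)^{2/3}(\ln(2d)/T)^{1/3}\}$. The expected distance plus the exploration charge $Dq$ is then at most $13D^{1/3}\hat D^{2/3}(\ln(2d)/T)^{1/3}$; when $q=1$, use the trivial bound $3D$.

Conversely, suppose some $y$ has no response. Repeating it keeps the average payoff in the compact convex set $p(\mathcal X,y)$, which has positive distance from $S$.

## Appendix C. Necessity of the Normalization

**Proposition 3.** *For every $T$ there is an instance satisfying the bandit hypotheses of Theorem 1, with $N=D=1$, $\hat D=4$, $d=2T$, $\delta=1/(2T)$ and $\gamma=1-1/(8T)$, on which every bandit algorithm has worst-case $\gamma$-regret at least $1/8$.*

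On these instances the bandit expression in (1) tends to $0$. It therefore cannot hold with an absolute constant when $\delta D$ is unrestricted.

*Proof.* Let $\mathcal C=[d]\cup\{\pm1\}^d$. For $y\in\Delta_d$, define

$$
f_y(j)=1-\delta+\delta y_j\quad(j\in[d]),
\qquad
f_y(\sigma)=\tfrac14\big(1+\langle\sigma,y\rangle\big)\quad(\sigma\in\{\pm1\}^d).
$$

The single subproblem draws $j$ from $\theta\in\Delta_d$ and has payoff $\langle\theta,y\rangle\mathbf 1-y$. Sign vectors are worth at most $1/2$, so the optimum lies in $[d]$. For each $j$ we have $\sum_tf_t(j)-\mathbb EV=-\delta\,\mathbb EP^{(1)}_j$, which proves robustness. The sampler returns a uniform sign vector $z'=\sigma$ and $u=4(\langle\theta,\sigma\rangle\mathbf 1-\sigma)$. It is unbiased because $\mathbb E[4f_y(\sigma)\sigma]=y$.

Let every $f_t$ equal $f_{e_k}$, with $k$ uniform in $[d]$, so that $\mathrm{OPT}=T$. Fix the algorithm's randomness, and imagine answering $1-\delta$ until it first plays a sign vector. It tries at most $T$ elements of $[d]$, so with probability at least $1/2$ none of them is $k$.

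In that event the imagined answers are the true ones. The algorithm either plays a sign vector or loses $\delta$ in every round, and so loses at least $1/2$. Its expected reward is thus at most $T-1/4$, whereas $\gamma\,\mathrm{OPT}=T-1/8$. ∎
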